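# A short proof of the local convergence theorem for the Richardson iteration for the Karcher mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Bini and Iannazzo that identifies the Fréchet derivative of their Richardson-like iteration at the Karcher mean of $k$ symmetric positive definite matrices. Local linear convergence follows for small enough values of the step parameter. The proof uses only matrix power series and Kronecker products. It neither quotes a formula for the derivative of a matrix function nor applies a rule of differentiation.

*Keywords:* Karcher mean; Richardson iteration; matrix logarithm; positive definite matrix

## 1. Introduction

Data in elasticity, radar detection and medical imaging often come as real symmetric positive definite $n\times n$ matrices $A_1,\dots,A_k$, which we call positive for short. A standard way to average them is to take their center of mass for the affine-invariant Riemannian metric [1, 9]. This matrix $G$, the *Karcher mean*, is the unique positive solution of the *Karcher equation* [9, Prop. 3.4]

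$$\sum_{i=1}^k \log(A_i^{-1}X)=0. \tag{1}$$

We use nothing about $G$ except that it is positive and solves (1).

To compute $G$, Bini and Iannazzo [3] proposed the iteration $X_{\nu+1}=\varphi(X_\nu)$, where $\vartheta>0$ is a parameter and

$$\varphi(X)=X-\vartheta X\sum_{i=1}^k\log(A_i^{-1}X). \tag{2}$$

Their main theorem gives the derivative of $\varphi$ at $G$ in closed form. From it they obtain local convergence and a rule for choosing $\vartheta$. Their proof quotes the Kronecker form of the derivative of the exponential, inverts it, and differentiates (2) by the product and chain rules.

Related derivatives have been computed since. Bini, Fasi and Iannazzo [2] differentiate functions of the form $Ag(A^{-1}B)$. Ferri, Loi, Serra-Capizzano and Tento [5] compute the second derivative of the squared Riemannian distance. They deduce convergence of the same iteration when the spectra of $X_0,A_1,\dots,A_k$ lie in $[a,b]\subset(0,\infty)$ and $\vartheta\le 1/(2k(1+2\log(b/a)))$. Both computations rest on the Daleckiĭ–Kreĭn formula for the derivative of a matrix function [7, Thm. 3.11].

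We show that the theorem of [3] needs no such formula. The idea is to apply the two sides of

$$e^W-I=\psi(W)\,W,\qquad \psi(x)=\frac{e^x-1}{x}=\sum_{m\ge0}\frac{x^m}{(m+1)!}, \tag{3}$$

to the vectorized identity matrix. For a suitable $W$, the left side gives exactly the scaled error of $X$, and the last factor on the right gives the increment of one logarithm in (1). The resulting identity is a form of Duhamel's classical formula, whose background is recalled in Section 4. Our contribution is to use it directly on the error, in place of the whole derivative computation.

Section 2 states the main result, Theorem 1, and derives local convergence from it. Section 3 proves Theorem 1. Section 4 compares the proof with the earlier ones, and Section 5 concludes.

We end this introduction with the elementary facts that we need. The symbol $\|\cdot\|$ stands for the Euclidean vector norm and the spectral matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. The operator $\operatorname{vec}$ stacks the columns of a matrix, so that $\|\operatorname{vec}(Z)\|=\|Z\|_F$ and $\operatorname{vec}(AZB)=(B^T\otimes A)\operatorname{vec}(Z)$. The logarithm is the principal one, and it satisfies $\log(S^{-1}ZS)=S^{-1}\log(Z)S$.

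If $g(x)=\sum_m a_mx^m$ has radius of convergence greater than $s$, then

$$\|g(A)-g(B)\|\le\Big(\sum_{m\ge1}m|a_m|s^{m-1}\Big)\|A-B\|\qquad\text{for }\|A\|,\|B\|\le s, \tag{4}$$

because $A^m-B^m=\sum_{j=0}^{m-1}A^j(A-B)B^{m-1-j}$. Hence $\psi$ is Lipschitz near every matrix. Likewise, $\log$ is Lipschitz near every positive matrix $M$. Indeed, for $\alpha=\|M\|$ we have $\|I-M/\alpha\|<1$, and $\log Z=(\log\alpha)I-\sum_{m\ge1}(I-Z/\alpha)^m/m$ for $Z$ near $M$.

## 2. Convergence of the iteration

We keep the notation of [3]. The scaled errors before and after one step are

$$\widehat E=G^{-1/2}XG^{-1/2}-I,\qquad \widehat E'=G^{-1/2}\varphi(X)G^{-1/2}-I,$$

and we set $\widehat e=\operatorname{vec}(\widehat E)$, $\widehat e\,'=\operatorname{vec}(\widehat E')$. For $X=X_\nu$ we write $\widehat E_\nu$ and $\widehat e_\nu$.

Let $f(x)=1/\psi(x)=x/(e^x-1)$, with $f(0)=1$. Since $\psi(x)=\int_0^1e^{tx}\,dt$, the function $f$ is positive and decreasing on the real line. For $i=1,\dots,k$ put

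$$M_i=G^{1/2}A_i^{-1}G^{1/2},\qquad W_i=\log(M_i)\otimes I-I\otimes\log(M_i),\qquad H_i=f(W_i), \tag{5}$$

and let $H=\sum_{i=1}^kH_i$. Each $M_i$ is positive and each $W_i$ is symmetric. Therefore $H_i=\psi(W_i)^{-1}$ is positive, and so is $H$.

**Theorem 1** (Bini and Iannazzo [3, Thm. 1]). *In the scaled coordinates above, the Fréchet derivative of $\varphi$ at $G$ has matrix $I-\vartheta H$, and*

$$\widehat e\,'=(I-\vartheta H)\widehat e+O(\|\widehat e\|^2).$$

*More precisely, there are $r,\sigma>0$, depending only on $A_1,\dots,A_k$, such that the remainder has norm at most $\sigma\vartheta\|\widehat e\|^2$ for every $\vartheta>0$ and every real matrix $X$, symmetric or not, with $\|\widehat e\|<r$.*

The proof is in Section 3. Local convergence follows by the usual contraction argument, as in [3, Thm. 2]. Because $H$ is positive, the hypothesis of the next theorem holds exactly when $0<\vartheta_0<2/\rho(H)$.

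**Theorem 2.** *Suppose that $\vartheta_0>0$ and $\lambda:=\rho(I-\vartheta_0H)<1$. Then there is $\varepsilon>0$ with the following property. For every $0<\vartheta\le\vartheta_0$ and every symmetric $X_0$ with $\|\widehat E_0\|_F<\varepsilon$, the iterates $X_\nu$ are positive, converge at least linearly to $G$, and satisfy*

$$\widehat e_{\nu+1}=(I-\vartheta H)\widehat e_\nu+O(\|\widehat e_\nu\|^2).$$

*Proof.* Put $\kappa=(1-\lambda)/\vartheta_0$. The matrix $I-\vartheta H$ is a convex combination of $I$ and the symmetric matrix $I-\vartheta_0H$, with weight $\vartheta/\vartheta_0$ on the latter. Thus $\|I-\vartheta H\|\le1-\kappa\vartheta$.

Let $\varepsilon=\min\{1,r,\kappa/(2\sigma)\}$. A symmetric $X$ with $\|\widehat e\|<\varepsilon$ is positive, so

$$\varphi(X)=X-\vartheta X^{1/2}\sum_{i=1}^k\log(X^{1/2}A_i^{-1}X^{1/2})X^{1/2}$$

is symmetric. Theorem 1 gives $\|\widehat e\,'\|\le(1-\kappa\vartheta/2)\|\widehat e\|$, and the claims follow by induction on $\nu$. $\square$

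For completeness, we recall how [3] selects the parameter. Let $c_i$ be the spectral condition number of $M_i$. The eigenvalues of $W_i$ lie in $[-\log c_i,\log c_i]$, so those of $H$ lie between

$$\beta=\sum_{i=1}^kf(\log c_i)\qquad\text{and}\qquad\gamma=\sum_{i=1}^kf(-\log c_i).$$

The value $\vartheta=2/(\beta+\gamma)$ then gives $\rho(I-\vartheta H)\le(\gamma-\beta)/(\gamma+\beta)<1$.

## 3. Proof of Theorem 1

We start from an identity that holds for any two square matrices of the same size.

**Lemma 3.** *For $P,Q\in\mathbb R^{n\times n}$ and $W=Q^T\otimes I-I\otimes P$,*

$$\operatorname{vec}(e^{-P}e^{Q}-I)=\psi(W)\operatorname{vec}(Q-P).$$

*Proof.* The two terms of $W$ commute, so $e^W=(e^{Q})^T\otimes e^{-P}$. For $u=\operatorname{vec}(I)$ we therefore have $e^Wu=\operatorname{vec}(e^{-P}e^Q)$ and $Wu=\operatorname{vec}(Q-P)$. Now apply (3) to $u$. $\square$

Let $\widehat E$ be small, and set

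$$Y=I+\widehat E,\qquad D_i=\log(M_iY)-\log(M_i),\qquad d_i=\operatorname{vec}(D_i).$$

Since $\log$ is Lipschitz near $M_i$, we have $D_i=O(\|\widehat e\|)$.

From $X=G^{1/2}YG^{1/2}$ we get $A_i^{-1}X=G^{-1/2}(M_iY)G^{1/2}$. Hence equation (1) at $X=G$ reads $\sum_i\log(M_i)=0$, and (2) becomes

$$\widehat E'=\widehat E-\vartheta Y\sum_{i=1}^k\log(M_iY)=\widehat E-\vartheta(I+\widehat E)\sum_{i=1}^kD_i. \tag{6}$$

Take $P=\log(M_i)$ and $Q=\log(M_iY)$ in Lemma 3. Then $e^{-P}e^Q-I=\widehat E$ and, as $P$ is symmetric, $W=W_i+D_i^T\otimes I$. Since $\psi$ is Lipschitz near $W_i$,

$$\widehat e=\psi(W_i+D_i^T\otimes I)\,d_i=\psi(W_i)\,d_i+O(\|\widehat e\|^2). \tag{7}$$

Multiplying by $H_i=\psi(W_i)^{-1}$ gives $d_i=H_i\widehat e+O(\|\widehat e\|^2)$. Substituting in (6), where $\widehat ED_i=O(\|\widehat e\|^2)$, we obtain

$$\widehat e\,'=\widehat e-\vartheta\big(H\widehat e+O(\|\widehat e\|^2)\big).$$

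The matrices $D_i$ do not involve $\vartheta$, so neither the implied constant nor the required smallness of $\widehat E$ depends on it. Theorem 1 is proved. $\square$

## 4. Comparison with earlier arguments

Lemma 3 is not new. Written with an integral, it is Duhamel's formula

$$e^{-P}e^Q-I=\int_0^1e^{-tP}(Q-P)e^{tQ}\,dt,$$

from which the derivative of the exponential is usually derived [7, Section 10.2]. It is also closely related to the divided difference formulas of Löwner [8] and of Birman and Solomyak for $g(A)-g(B)$; see [6, Section 4]. Treating left and right multiplication as commuting operators is a standard device in Lie theory; see, for instance, [4].

The proof in [3] begins further along that derivation, with the Kronecker form of the derivative of the exponential [7, Thm. 10.13]. It then proceeds as follows:

1. It inverts this derivative to obtain that of the logarithm, and recalls the quadratic remainder as a known fact.
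2. It differentiates $X\log(A^{-1}X)$ at a general point by the product and chain rules.
3. It moves Kronecker factors inside $f$ and cancels one sum by means of (1).
4. It reaches the symmetric matrices $W_i$ by a further similarity.

In Section 3, the scaling and equation (1) are used first, which gives (6). The quoted theorem and the remaining steps are replaced by Lemma 3 and the single line (7). This is possible because $M_i^{-1}(M_iY)-I$ is the same matrix $\widehat E$ for every $i$.

A second route, along the lines of [2, Lemmas 2 and 3] and [5, Lemma 2], diagonalizes each $M_i$ and applies the Daleckiĭ–Kreĭn formula. One then rewrites the divided differences, for distinct and for coincident eigenvalues, and reassembles them into $f(W_i)$. That computation is short only once the Daleckiĭ–Kreĭn theorem is granted, and for the logarithm that theorem already contains the essential part of Theorem 1. The proof in Section 3 uses no eigenbasis, divided differences or case distinction. Its only analytic estimate is the telescoping bound (4).

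## 5. Conclusions

We have derived the first order error formula of Bini and Iannazzo, for arbitrary positive matrices $A_1,\dots,A_k$ and with its quadratic remainder, from the identity $e^W-I=\psi(W)W$. Since the remainder is proportional to $\vartheta$, one neighborhood of convergence serves for all $0<\vartheta\le\vartheta_0$ whenever $\vartheta_0<2/\rho(H)$. The analysis is local. It does not address the question, raised in [3], of convergence when the iteration is started from the Cheap mean with $\vartheta=2/(\beta+\gamma)$.
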